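\documentclass[leqno,12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\tn}{tn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{\vspace{-2cm}Optimal geodesic steps for minimal enclosing balls\\ in every curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One can approximate the center of a set in a geodesic space by stepping repeatedly toward a furthest point. For a set of radius $r$, Goodwin and Lewis bound the error after $N$ steps by $O(r/N)$ in Hadamard spaces and by $O(r/\sqrt N)$ in small CAT($\kappa$) spaces. We determine the optimal guarantee for every $\kappa\in\R$. Asymptotically it is $\frac{\pi^2}{8N}\tanh r$ when $\kappa=-1$, and hence bounded independently of the size of the set, and it is $\frac{\pi^2}{8N}\tan r$ when $\kappa=1$ and $r<\frac\pi2$. The last iterate attains these rates without knowledge of $r$. Given a bound on $r$, we find the minimax guarantee exactly for finite $N$: no deterministic method based on furthest points beats the geodesic iteration.
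\end{abstract}

\bigskip

Let $A$ be a bounded subset of a metric space $(X,d)$. The smallest ball around a point $x$ that contains $A$ has radius $f(x)=\sup_{a\in A}d(x,a)$, and the \textit{minimal enclosing ball problem} is to minimize $f$. We call $r=\inf f$ the \emph{radius} of $A$, a minimizer a \emph{center}, and $f(x)-r$ the \emph{error} at $x$. We ask how small the error can be made with $N$ searches for a furthest point of $A$.

The answer depends on the geometry of $X$. In a metric tree, Handler \cite{Handler} finds the center exactly with two searches, however large the set. In Euclidean space of high dimension the worst-case error is proportional to $r$, and on a sphere matters deteriorate as $A$ spreads over a hemisphere. This note explains all three behaviors by one formula, attained by the following procedure.

\begin{algorithm}[h!]
\caption{Geodesic steps toward furthest points}\label{alg}
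\begin{algorithmic}
\Require a point $x^0\in A$
\For{$k=0,1,\dots,N-1$}
\State Find $\bar a^k\in A$ with $d(x^k,\bar a^k)=f(x^k)$
\State Select a step length $\ell_k\in[0,f(x^k)]$
\State $x^{k+1}\leftarrow$ the point of the geodesic $[x^k,\bar a^k]$ at distance $\ell_k$ from $x^k$
\EndFor
\end{algorithmic}
\end{algorithm}

The Euclidean method is due to B\u adoiu and Clarkson \cite{BC}. It was carried to Riemannian manifolds in \cite{AN}, studied in hyperbolic space in \cite{NH}, and analyzed as a subgradient method on Hadamard spaces and manifolds in \cite{LLN,CK}. Our starting point is the work of Goodwin and Lewis \cite{GL}, which assumes only an upper curvature bound in the following sense. Write $M^n_\kappa$ for the $n$-dimensional hyperbolic space, Euclidean space or sphere of curvature $\kappa$, and read $\pi/\sqrt\kappa$ as $+\infty$ when $\kappa\le0$.

\begin{definition}[{\cite[II.1.1]{BH}}]
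A metric space is CAT($\kappa$) if points at distance less than $\pi/\sqrt\kappa$ are joined by geodesics, and any two points on a geodesic triangle of perimeter less than $2\pi/\sqrt\kappa$ are at most as far apart as the corresponding points on a triangle in $M^2_\kappa$ with the same side lengths.
\end{definition}

For a set of diameter $D$, Goodwin and Lewis bound the least value of $f^2-r^2$ among the iterates by $4D^2/(N+1)$ in complete CAT(0) (or \emph{Hadamard}) spaces \cite[Theorem 1]{GL}. In complete CAT($\kappa$) spaces of diameter less than $\pi/(2\sqrt\kappa)$ their bound is $2\sqrt2D^2/\sqrt{N+1}$ \cite[Theorem 2]{GL}. To describe our improvements, let
\[
\sn u=\frac{\sinh(\sqrt{-\kappa}\,u)}{\sqrt{-\kappa}},\qquad u,\qquad \frac{\sin(\sqrt\kappa\,u)}{\sqrt\kappa}
\]
for $\kappa<0$, $\kappa=0$, $\kappa>0$ respectively. Put $\cs=\sn'$ and $\tn=\sn/\cs$, so that $\cs^2+\kappa\sn^2=1$. We show that, for every $\kappa$ and every $r<\pi/(2\sqrt\kappa)$, the optimal worst-case error is
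\begin{equation}\label{rate}
\Big(\frac{\pi^2}{8}+o(1)\Big)\frac{\tn r}{N}.
\end{equation}
When $\kappa<0$ we have $\tn r<1/\sqrt{-\kappa}$, so the size of $A$ disappears from the complexity (Theorem \ref{thm:free}). When $\kappa>0$ the rate improves from $1/\sqrt N$ to $1/N$, under a weaker hypothesis (Theorem \ref{thm:pos}). Both results concern the last iterate, and neither requires knowledge of $r$. If a bound on $r$ is known, then Theorems \ref{thm:exact}, \ref{thm:pos} and \ref{thm:lower} give upper and lower bounds that agree exactly for finite $N$.

Our contribution is the dependence on curvature. The constant $\pi^2/8$ already occurs in flat space: Zhu, Zhang and Xia \cite{ZZX} show that it is the sharp asymptotic constant for averaged subgradient methods with harmonic stepsizes on strongly convex functions. That negative curvature can help is also known. Handler's two searches give an error $O(\delta)$ in $\delta$-hyperbolic spaces \cite{CDEHV} and serve to normalize point sets in hyperbolic space \cite{Park}, and horospherically convex minimization is faster in hyperbolic than in Euclidean space \cite[Section 5]{CK}. Our analysis borrows two Euclidean ideas: a reference point that drifts toward the iterates, from Zamani and Glineur \cite{ZG}, and the enclosure of an intersection of two balls in a third, as in \cite{BLS}.

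We begin with nonpositive curvature.

\begin{assumption}\label{A}~
\begin{enumerate}[label=(\roman*)]
\item $(X,d)$ is a complete CAT($\kappa$) space, where $\kappa\le0$.
\item The set $A\subset X$ is bounded, has at least two points, and has radius $r$.
\item For every $x\in X$ the supremum defining $f(x)$ is attained.
\end{enumerate}
\end{assumption}

\noindent
There is then a unique center $x_A$ \cite[II.2.7]{BH}. We work with the objective $F=\sn^2 f$. For $\kappa<0$, comparison with $M^2_\kappa$ shows that any point $p$ on a nontrivial geodesic $[x,z]$ satisfies
\begin{equation}\label{stewart}
\cs d(p,a)~\le~\frac{\sn d(p,z)\,\cs d(x,a)+\sn d(p,x)\,\cs d(z,a)}{\sn d(x,z)}\qquad(a\in X),
\end{equation}
with equality in $M_\kappa^2$. For $\kappa=0$ the familiar inequality for squared distances plays the same role. In both cases the resulting bound on $d(p,a)$ is nondecreasing in $d(x,a)$ and in $d(z,a)$.

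For $\tau\in[0,1)$, a \emph{$\tau$-step} from $x$ moves toward a furthest point of $A$ by the length $\ell$ given by
\[
\tn\ell=\tau\tn f(x).
\]
We measure progress by the existence of a nearby point with a small objective value.

\begin{definition}
Let $0<s<1$ and $L>0$. An \emph{$(s,L)$-witness} for $x\in X$ is a point $z\in X$ with
\begin{equation}\label{witness}
(1-s)\,\frac{F(z)-L}{1-\kappa L}+s\,\sn^2d(z,x)~\le~0.
\end{equation}
\end{definition}

\noindent
Each step will push $s$ toward $1$ at the price of a slight increase in $L$. The first lemma reduces the effect of a step to a comparison of two quadratic polynomials.

\begin{lemma}\label{lem:geom}
Suppose that Assumption \ref{A} holds and $x$ has an $(s,L)$-witness. Then $F(x)\le L/s$. Furthermore, let $x'$ result from a $\tau$-step from $x$, let $0<s'<1$ and $L'>0$, and define
\begin{gather*}
\nu=-\kappa\tn^2f(x)\in[0,1),\qquad y=1-\frac{L}{F(x)},\qquad w=1-\frac{L'}{F(x)},\\
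P_y(\xi)=\frac{2\xi-y\xi^2-\nu}{1-\nu y},\qquad
q(\xi)=(1-s')P_w(\xi)+s'\Big(1-\frac{(1-\tau\xi)^2}{1-\nu\tau^2}\Big),\\
\alpha=-\frac{q''}{2}=\frac{(1-s')w}{1-\nu w}+\frac{s'\tau^2}{1-\nu\tau^2}.
\end{gather*}
Then $x'$ has an $(s',L')$-witness if either $\alpha\le0$, or $y>0$ and some $\xi_0\ge1/y$ satisfies
\begin{equation}\label{test}
\alpha\le\frac{(1-s)y}{1-\nu y},\qquad q'(\xi_0)\ge0,\qquad q(\xi_0)\ge\frac{1-s}{y}.
\end{equation}
\end{lemma}

\begin{proof}
Write $R=f(x)$ and $\ell=d(x,x')$. We have
\begin{equation}\label{ids}
1-\kappa L=(1-\nu y)\cs^2R,\quad 1-\kappa L'=(1-\nu w)\cs^2R,\quad \cs^2\ell=\frac1{1-\nu\tau^2}.
\end{equation}
If we try $x$ itself as an $(s',L')$-witness for $x'$, the left side of \eqref{witness} becomes $\alpha\tn^2R$. This settles the case $\alpha\le0$. If $y\le0$ then $F(x)\le L\le L/s$. For both claims we may therefore assume $y>0$.

Let $z$ be the given witness. Then $F(z)\le L<F(x)$, so $f(z)<R$ and $z\ne x$. Since $R-f(z)\le d(x,z)\le R+f(z)$, there is a possibly degenerate triangle in $M^2_\kappa$ with sides $d(x,z)$, $R$, $f(z)$. Its angle $\psi$ opposite the side $f(z)$ is less than $\pi/2$, because $f(z)<R$. Let $H(\delta,b)$ be the third side of a triangle in $M_\kappa^2$ in which sides $\delta$ and $b$ enclose the angle $\psi$. For $0<\delta\le d(x,z)$, the point $z_\delta\in[x,z]$ at distance $\delta$ from $x$ satisfies
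\begin{equation}\label{compare}
f(z_\delta)\le H(\delta,R)\qquad\text{and}\qquad d(z_\delta,x')\le H(\delta,\ell).
\end{equation}
The first inequality follows from \eqref{stewart} or its flat analogue, since every $a\in A$ has $d(x,a)\le R$ and $d(z,a)\le f(z)$. For the second, the furthest point $\bar a$ used in the step has $d(x,\bar a)=R$ and $d(z,\bar a)\le f(z)$. The comparison triangle for $x,z,\bar a$ thus has angle at most $\psi$ at $x$, and the CAT($\kappa$) property applies.

Put $u=\tn\delta\cos\psi$, so that $1/\cs^2\delta=1+\kappa u^2\sec^2\psi$. For $\kappa<0$, the law of cosines reads $\cs H(\delta,b)=\cs\delta\,(\cs b+\kappa u\sn b)$. Squaring gives
\[
\frac{\sn^2H(\delta,b)}{\cs^2\delta}=u^2\sec^2\psi+\sn^2b-2u\sn b\cs b-\kappa u^2\sn^2b,
\]
which for $\kappa=0$ is the Euclidean law of cosines. Set $\xi=(\tn R)/u$ and $c=u^2\cs^2\delta>0$. Then $\sn^2\delta=c\sec^2\psi$, and by \eqref{ids},
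\begin{align*}
\frac{\sn^2H(\delta,R)-L}{1-\kappa L}&=c\big(\sec^2\psi-P_y(\xi)\big),\\
\sn^2H(\delta,\ell)&=c\Big(\sec^2\psi-1+\frac{(1-\tau\xi)^2}{1-\nu\tau^2}\Big).
\end{align*}
The first of these also holds with $L',w$ in place of $L,y$.

As $\delta$ decreases from $d(x,z)$ to $0$, the variable $\xi$ increases continuously from some value $\xi_z$ to $+\infty$. The concave quadratic $P_y$ attains its maximum value $1/y$ at $\xi=1/y$. The hypothesis \eqref{witness} therefore gives
\begin{equation}\label{old}
1~\le~\sec^2\psi~\le~(1-s)P_y(\xi_z)~\le~\frac{1-s}{y}.
\end{equation}
Hence $y\le1-s$, which is the claim $F(x)\le L/s$.

By \eqref{compare}, the point $z_\delta$ is an $(s',L')$-witness for $x'$ whenever $\sec^2\psi\le q(\xi)$. We need one such $\xi\ge\xi_z$. If $\xi_0\ge\xi_z$, then $\xi_0$ serves, by \eqref{test} and \eqref{old}. Otherwise consider the quadratic $q-(1-s)P_y$. Its value and its first two derivatives at $\xi_0$ are nonnegative, by \eqref{test} and because $P_y'(\xi_0)\le0$. It is therefore nonnegative at $\xi_z>\xi_0$, and $\xi_z$ serves.
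\end{proof}

We apply this test to three step rules. The first ignores the level $L$. The second uses it, and will prove exactly optimal. The third is confined to $\kappa=0$, and will be our tool for positive curvature.

\begin{lemma}\label{lem:rules}
Suppose that Assumption \ref{A} holds. Let $0<\theta<\theta'<\pi/2$, and put $\varphi=\theta'-\theta$, $s=\sin^2\theta$, $s'=\sin^2\theta'$. If $x$ has an $(s,L)$-witness, then a $\tau$-step from $x$ produces a point with an $(s',L')$-witness in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle\tau=\frac{s'-s}{s'+s}$ and $\displaystyle L'=\frac{L}{1-\sigma}$, provided $\displaystyle\sigma:=\frac{(s'-s)^2}{4s(1-s')}<1$ and $s'\le5s$.
\item $\displaystyle L'=\frac{L}{\cos^2\varphi}$ and $\displaystyle\tau=\min\Big\{\Big(1-\frac{L'}{F(x)}\Big)^{+},\,1-\frac{s}{s'}\Big\}$.
\item $\displaystyle L'=\frac{L}{\cos^2\varphi}$ and $\displaystyle\tau=\frac{\tan\varphi}{\tan\theta'}$, provided $\kappa=0$.
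\end{enumerate}
\end{lemma}

\begin{proof}
We use the notation of Lemma \ref{lem:geom}. In all cases $w<y<1$.

(a) Here $y-w=\sigma(1-w)$. Put
\[
\beta=(1-s')\sigma=\frac{(s'-s)^2}{4s}=\frac{s'\tau^2}{1-\tau^2},
\]
and note that $s'\tau^2/(1-\nu\tau^2)\le\beta\le s'-s$. Suppose first that $y\ge0$. Then
\begin{equation}\label{aux}
\frac{(1-s')(y-w)}{1-\nu w}=\beta\,\frac{1-w}{1-\nu w}\ge\beta\min\{1,1-w\}\ge\beta(1-y).
\end{equation}
Consequently
\begin{align*}
\frac{(1-s)y}{1-\nu y}-\frac{(1-s')w}{1-\nu w}
&=\frac1{1-\nu y}\Big((s'-s)y+\frac{(1-s')(y-w)}{1-\nu w}\Big)\\
&\ge\beta y+\beta(1-y)~\ge~\frac{s'\tau^2}{1-\nu\tau^2},
\end{align*}
which is the first condition in \eqref{test}. In particular $\alpha\le0$ when $y=0$. For fixed $\nu$, the expression $\alpha$ increases with $w=(y-\sigma)/(1-\sigma)$, so $\alpha\le0$ whenever $y\le0$.

For $y>0$ take $\xi_0=1/y$. By \eqref{aux} and the inequality $\tau(y-\tau)\ge-\tau^2(1-y)$,
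\[
\frac y2\,q'(\xi_0)=\frac{(1-s')(y-w)}{1-\nu w}+\frac{s'\tau(y-\tau)}{1-\nu\tau^2}\ge\beta(1-y)-\beta(1-y)=0.
\]
Finally,
\[
y^2q(\xi_0)=(1-s')\,\frac{2y-w-\nu y^2}{1-\nu w}+s'\Big(y^2-\frac{(y-\tau)^2}{1-\nu\tau^2}\Big).
\]
Both terms are nonincreasing in $\nu\in[0,1]$, the first fraction having derivative $-(y-w)^2/(1-\nu w)^2$. At $\nu=1$ they equal $(1-s')y+\beta(1-y)$ and $(s'-s+2\beta)y-\beta(1+y^2)$, since $2s'\tau/(1-\tau^2)=s'-s+2\beta$. Thus $y^2q(\xi_0)\ge(1-s)y+\beta y(1-y)$, which gives the last condition in \eqref{test}.

(b) Here $y=\sin^2\varphi+w\cos^2\varphi$. If $w\le0$, then $\tau=0$ and $\alpha\le0$. Otherwise $0<\tau\le w$ and $1-s'+s'\tau\le1-s$, so
\[
\alpha\le\frac{(1-s'+s'\tau)w}{1-\nu w}\le\frac{(1-s)y}{1-\nu y}.
\]
Take $\xi_0=1/w$. Then $q'(\xi_0)\ge0$, because $P_w'(\xi_0)=0$ and $\tau\xi_0\le1$. If $\tau=w$, the Cauchy--Schwarz inequality gives
\[
q(\xi_0)=\frac{\cos^2\theta'}{w}+\sin^2\theta'\ge
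\frac{(\cos\theta'\cos\varphi+\sin\theta'\sin\varphi)^2}{w\cos^2\varphi+\sin^2\varphi}=\frac{1-s}{y}.
\]
If instead $\tau=1-s/s'$, then $0\le1-\tau/w\le1-\nu\tau^2$ gives
\[
q(\xi_0)\ge\frac{1-s'}{w}+\frac{s'\tau}{w}=\frac{1-s}{w}\ge\frac{1-s}{y}.
\]

(c) Now $\nu=0$, and again $y=\sin^2\varphi+w\cos^2\varphi$. The number $\eta=\cos\theta'/(\cos\theta\cos\varphi)$ lies in $(0,1)$ and satisfies
\[
1-s'+s'\tau=(1-s)\eta,\qquad \alpha=(w+\tan^2\varphi)\cos^2\theta'=(1-s)\eta^2y.
\]
Hence $q(\xi)=(1-s)P_y(\eta\xi)$. If $y\le0$ then $\alpha\le0$, and otherwise \eqref{test} holds with $\xi_0=1/(\eta y)$.
\end{proof}

In negative curvature, a $\tau$-step with fixed $\tau$ has bounded length however large $A$ may be, so rule (a) needs a good starting point. Handler's procedure, which is Algorithm \ref{alg} with a full step followed by a half step, provides one. The next lemma is a CAT($\kappa$) form of the observation in \cite{CDEHV,Park}.

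\begin{lemma}\label{lem:handler}
If Assumption \ref{A} holds, $\ell_0=f(x^0)$ and $\ell_1=\frac12f(x^1)$, then
\[
\sn^2d(x^2,x_A)\le3\tn^2r.
\]
\end{lemma}

\begin{proof}
For $\kappa=0$, convexity of balls gives $d(x^2,x_A)\le r$. Otherwise rescale so that $\kappa=-1$. Put $R=f(x^0)=d(x^0,x^1)$ and $h=\frac12f(x^1)$. Since $x^0,x^1\in A$, we have $h\le R\le2h$ and $h\le r$. Let $p\in[x^1,x^0]$ lie at distance $h$ from $x^1$. By \eqref{stewart},
\[
\cosh r\le\cosh f(p)\le\frac{\sinh(R-h)\cosh2h+\sinh h\cosh R}{\sinh R}
=\cosh h+2\sinh^2h\,\frac{\sinh(R-h)}{\sinh R}.
\]
The last fraction increases with $R$, and equals $1/(2\cosh h)$ at $R=2h$. Thus $\cosh r\le(1+\tanh^2h)\cosh h$. Now apply \eqref{stewart} to the midpoint $x^2$ of $[x^1,\bar a^1]$:
\[
\cosh d(x^2,x_A)\le\frac{\cosh r}{\cosh h}\le1+\tanh^2r.
\]
Squaring and using $\tanh r<1$ completes the proof.
\end{proof}

A metric tree is CAT($\kappa$) for every $\kappa$, so letting $\kappa\to-\infty$ in Lemma \ref{lem:handler} recovers Handler's theorem that $x^2=x_A$. For finite $\kappa$ we continue with rule (a).

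\begin{theorem}\label{thm:free}
Suppose that Assumption \ref{A} holds and $N\ge7$. Put
\[
s_j=\sin^2\frac{j\pi}{2N},\qquad\gamma_N=\frac{\pi^2(N+2\log N+6)}{4N^2}<1.
\]
Run Algorithm \ref{alg} with $\ell_0=f(x^0)$, $\ell_1=\frac12f(x^1)$, and
\[
\tn\ell_k=\frac{s_k-s_{k-1}}{s_k+s_{k-1}}\,\tn f(x^k)\qquad(k=2,\dots,N-1).
\]
Then $(1-\gamma_N)F(x^N)\le\min F$, and hence
\[
f(x^N)-r~\le~\Big(\frac1{\sqrt{1-\gamma_N}}-1\Big)\tn r~=~\Big(\frac{\pi^2}{8N}+O\Big(\frac{\log N}{N^2}\Big)\Big)\tn r.
\]
\end{theorem}

\begin{proof}
Let $\varphi=\pi/(2N)$. For $j=1,\dots,N-2$, let $\sigma_j$ be the number $\sigma$ in rule (a) for the pair $s_j,s_{j+1}$, and put $i=N-1-j$. We have $1-s_{j+1}=\sin^2i\varphi$ and $s_{j+1}-s_j=\sin\varphi\,(2\sin j\varphi\sin i\varphi+\sin\varphi)$, so
\[
\frac{\sqrt{\sigma_j}}{\sin\varphi}=1+\frac{\sin\varphi}{2\sin j\varphi\sin i\varphi}
=1+\frac{\tan\varphi}{2}(\cot j\varphi+\cot i\varphi)\le1+\frac1{2j}+\frac1{2i}.
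\]
Thus $\sigma_j\le\varphi^2\big(1+\frac1j+\frac1i+\frac1{2j^2}+\frac1{2i^2}\big)$, and summing gives
\begin{equation}\label{sum}
4\sin^2\varphi+\sum_{j=1}^{N-2}\sigma_j\le\varphi^2(N+2\log N+6)=\gamma_N<1.
\end{equation}

Let $L=\sn^2r/(1-3\tan^2\varphi)$. Then
\[
\frac{F(x_A)-L}{1-\kappa L}=-\frac{3\tan^2\varphi\,\sn^2r}{\cs^2r-3\tan^2\varphi}\le-3\tan^2\varphi\,\tn^2r,
\]
so Lemma \ref{lem:handler} shows that $x_A$ is an $(s_1,L)$-witness for $x^2$. Since $\sigma_j<1$ and $s_{j+1}\le4s_j$, rule (a) applies at every later step. Hence $x^N$ has a witness with parameters $s_{N-1}=\cos^2\varphi$ and $L/\prod_j(1-\sigma_j)$. By Lemma \ref{lem:geom} and \eqref{sum},
\[
F(x^N)\le\frac{\sn^2r}{(1-4\sin^2\varphi)\prod_j(1-\sigma_j)}\le\frac{\sn^2r}{1-\gamma_N}.
\]
The error bound follows because $\sn$ is convex on $\R_+$, so that $\sn f\ge\sn r+(f-r)\cs r$.
\end{proof}

We turn to exact guarantees. Suppose that a number $\rho\ge r$ is known. For now let $\kappa$ be arbitrary and $N\ge0$, subject to
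\begin{equation}\label{range}
0<\rho<\frac{\pi}{2\sqrt\kappa}\qquad\text{and}\qquad(N+2)\cs^2\rho>1,
\end{equation}
which is no restriction when $\kappa\le0$. There is a unique $\varphi\in(0,\frac{\pi}{2N+2})$ with
\begin{equation}\label{phi}
\sum_{j=0}^{N+1}\cos2j\varphi=\frac1{\cs^2\rho},
\end{equation}
since the sum decreases strictly from $N+2$ to $0$ on that interval. Define $\rho_N\in(0,\frac{\pi}{2\sqrt\kappa})$ by
\begin{equation}\label{rhoN}
\sn^2\rho_N=\frac{\sin((N+2)\varphi)}{\sin((N+1)\varphi)\,\cos^{2N+3}\varphi}\,\sn^2\rho.
\end{equation}
This will turn out to be the smallest enclosing radius that $N$ searches can guarantee.

We record some identities, in terms of the angles and levels
\begin{equation}\label{theta}
\theta_k=\frac\pi2-(N+1-k)\varphi,\qquad L_k=\cos^{2(N+1-k)}\varphi\,\sn^2\rho_N.
\end{equation}
The sum in \eqref{phi} equals $\cos\theta_{-1}\sin\theta_0/\sin\varphi$. Therefore
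\begin{equation}\label{id1}
\cs^2\rho=\frac{\sin\varphi}{\cos\theta_{-1}\sin\theta_0},\qquad\kappa\sn^2\rho=\frac{\tan\theta_{-1}}{\tan\theta_0},
\end{equation}
and
\begin{equation}\label{id2}
\cos^2\theta_0+\kappa\sn^2\rho\,\sin^2\theta_0=\frac{\cos\theta_0\cos\varphi}{\cos\theta_{-1}}=\frac{\sn^2\rho}{L_0},
\qquad\kappa L_0=1-\frac{\tan\varphi}{\tan\theta_0}.
\end{equation}
Since $\cot\theta_0\ge(N+1)\tan\varphi$, we get $\kappa L_0<1-(N+1)\sin^2\varphi\le\cos^{2N+2}\varphi$. For $\kappa>0$ the right side of \eqref{rhoN} is thus less than $1/\kappa$, so $\rho_N$ is well defined.

The next result steers by the levels $L_k$, in the spirit of Polyak's stepsize \cite{Polyak} and of Panigrahy's Euclidean method for a known radius \cite{Panigrahy}.

\begin{theorem}\label{thm:exact}
Suppose that Assumption \ref{A} holds and $r\le\rho$. Run Algorithm \ref{alg} with
\[
\tn\ell_k=\min\Big\{\Big(1-\frac{L_{k+1}}{F(x^k)}\Big)^+,\ 1-\frac{\sin^2\theta_k}{\sin^2\theta_{k+1}}\Big\}\,\tn f(x^k).
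\]
Then $f(x^N)\le\rho_N$.
\end{theorem}

\begin{proof}
Both $f(x_A)$ and $d(x_A,x^0)$ are at most $\rho$, and \eqref{id2} gives
\[
\cos^2\theta_0\,(\sn^2\rho-L_0)+(1-\kappa L_0)\sin^2\theta_0\,\sn^2\rho=0.
\]
So $x_A$ is a $(\sin^2\theta_0,L_0)$-witness for $x^0$. By rule (b), each $x^k$ has a $(\sin^2\theta_k,L_k)$-witness. Since $\sin\theta_N=\cos\varphi$, Lemma \ref{lem:geom} gives $F(x^N)\le L_N/\cos^2\varphi=\sn^2\rho_N$.
\end{proof}

In positive curvature some restriction on size is unavoidable: the equator of a sphere has two centers. Whereas \cite{GL} restricts the diameter of the whole space, we restrict only the radius of $A$. Distances within $A$ may then approach $\pi/\sqrt\kappa$, and $f$ need not be convex on the region that the iterates visit. After rescaling we may take $\kappa=1$.

\begin{assumption}\label{B}
Parts (ii) and (iii) of Assumption \ref{A} hold, $(X,d)$ is a complete CAT(1) space, and $r<\pi/2$.
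\end{assumption}

\noindent
The center $x_A$ is again unique, and the closed ball $\Omega$ of radius $r$ around it is convex \cite[II.2.7 and II.1.4]{BH}. Algorithm \ref{alg} therefore stays in $\Omega$, where all distances are less than $\pi$. We use Berestovskii's theorem \cite[II.3.14]{BH}: the \emph{Euclidean cone} over a CAT(1) space is CAT(0). The cone over $\Omega$ consists of the pairs $(\lambda,x)\in\R_+\times\Omega$, those with $\lambda=0$ being identified, with metric
\[
\hat d^{\,2}\big((\lambda,x),(\mu,z)\big)=\lambda^2+\mu^2-2\lambda\mu\cos d(x,z).
\]
The same device was recently applied to barycenters in \cite{BBS}. For us it costs one extra scalar. Given $\varphi\in(0,\frac\pi{2N+2})$ and the angles $\theta_k$ in \eqref{theta}, define $\lambda_k>0$ and step lengths $\ell_k\in[0,f(x^k)]$ through the complex recursion
\begin{equation}\label{cone}
\lambda_0=\frac{\tan\varphi}{\tan\theta_0},\qquad
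\lambda_{k+1}e^{\mathrm i\ell_k}=(1-\tau_k)\lambda_k+\tau_ke^{\mathrm if(x^k)},\qquad
\tau_k=\frac{\tan\varphi}{\tan\theta_{k+1}}.
\end{equation}
On a round sphere this is a weighted perceptron iteration.

\begin{theorem}\label{thm:pos}
Suppose that Assumption \ref{B} holds, and run Algorithm \ref{alg} with the step lengths \eqref{cone}.
\begin{enumerate}[label=(\roman*)]
\item If $\varphi=\frac\pi{2N+4}$, then
\[
\sin\min\Big\{f(x^N),\frac\pi2\Big\}\le\frac{\sin r}{\cos^{N+2}\varphi}.
\]
In particular, for $0<\epsilon<\frac\pi2-r$, we have $f(x^N)\le r+\epsilon$ whenever
\[
N+2\ge\frac{\pi^2\tan(r+\epsilon)}{8\epsilon}.
\]
\item If $\rho\ge r$ satisfies \eqref{range} and $\varphi$ solves \eqref{phi}, then $f(x^N)\le\rho_N$.
\end{enumerate}
\end{theorem}

\begin{proof}
The cone over $\Omega$ and its subset $\{1\}\times A$ satisfy Assumption \ref{A} with curvature bound $0$, and the corresponding objective is
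\[
\hat F(\lambda,x)=\lambda^2+1-2\lambda\cos f(x)~\ge~\sin^2\min\Big\{f(x),\frac\pi2\Big\}.
\]
The point $(1,\bar a^k)$ is furthest from $\hat x^k=(\lambda_k,x^k)$. The geodesic between them is a straight segment in the flat sector over $[x^k,\bar a^k]$, so \eqref{cone} says that $\hat x^{k+1}$ results from a $\tau_k$-step in the cone. By rule (c) and Lemma \ref{lem:geom}, every point $\hat z$ of the cone satisfies
\begin{equation}\label{flat}
\cos^{2N+2}\varphi\ \hat F(\hat x^N)\le\hat F(\hat z)+\tan^2\theta_0\ \hat d^{\,2}(\hat z,\hat x^0),
\end{equation}
because $\hat z$ is a $(\sin^2\theta_0,L)$-witness for $\hat x^0$ when $L$ is the right side.

In case (i), $\theta_0=\varphi$ and $\lambda_0=1$. For $\hat z=(\cos r,x_A)$, both $\hat F(\hat z)$ and $\hat d^{\,2}(\hat z,\hat x^0)$ are at most $\sin^2r$, and the first claim follows. The second follows from the first, since the condition on $N$ and the concavity of the sine give
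\[
\cos^{N+2}\varphi\ge1-\frac{\pi^2}{8(N+2)}\ge1-\frac{\epsilon}{\tan(r+\epsilon)}\ge\frac{\sin r}{\sin(r+\epsilon)}.
\]

In case (ii), take $\hat z=(\zeta,x_A)$ with $\zeta=\lambda_0/\cos\rho$. Then $\hat F(\hat z)\le\zeta^2+1-2\lambda_0$ and $\hat d^{\,2}(\hat z,\hat x^0)\le\zeta^2\sin^2\rho$. By \eqref{id1} and \eqref{id2}, we have $1+\tan^2\theta_0\sin^2\rho=\cos^2\rho/\lambda_0$. The right side of \eqref{flat} is therefore at most $1-\lambda_0=L_0$. Hence $\hat F(\hat x^N)\le\sin^2\rho_N<1$, as required.
\end{proof}

Theorem \ref{thm:pos}(i) improves the bound of \cite[Theorem 2]{GL} for every $N$, even when $\tan r$ is large. Under the hypothesis of that theorem, convexity of balls gives $f(x^N)\le D<\pi/2$. Let $n=N+2$ and $c=\cos^n\frac\pi{2n}$. Since $-u^{-2}\log\cos u$ increases on $(0,\frac\pi2)$, we have $c\ge\cos\frac{\pi}{2\sqrt n}$. The function $u\mapsto\arcsin(c\sin u)$ is concave on $[0,\frac\pi2]$, so
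\[
r\ge\arcsin\big(c\sin f(x^N)\big)\ge\frac{2\arcsin c}{\pi}f(x^N)\ge\Big(1-\frac1{\sqrt n}\Big)f(x^N).
\]
Thus $f^2(x^N)-r^2\le2D^2/\sqrt{N+2}$. Similarly, in a Hadamard space the argument for \eqref{flat} needs no cone. It gives $c\,f(x^N)\le r$, and hence the bound $\pi^2D^2/(4N+8)$ in place of $4D^2/(N+1)$.

It remains to show that $\rho_N$ cannot be lowered. By an \emph{$N$-search method} we mean any deterministic rule that is given $X$, $\rho$ and one point of $A$, then queries $N$ points of $X$ in turn, receiving for each a furthest point of $A$, and finally outputs a point of $X$. The queries and the output are unrestricted. We use a resisting oracle \cite{NY} on a triangular configuration of vectors, a familiar pattern in sharp Euclidean lower bounds (see \cite{ZZX}, for example).

\begin{theorem}\label{thm:lower}
Let $\kappa\in\R$, and let $\rho$ and $N$ satisfy \eqref{range}. For every $N$-search method on $M_\kappa^{2N+2}$ there are a set $A$ of $N+2$ points with radius at most $\rho$, and valid replies to the queries, for which the output $x$ satisfies $f(x)\ge\rho_N$.
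\end{theorem}

\begin{proof}
Let $\varphi$ solve \eqref{phi}. Put $p_j=\sin\theta_j$, so that $p_N=\cos\varphi$ and $p_{N+1}=1$. For $0\le j<N$, the numbers $\tau_j=\tan\varphi/\tan\theta_{j+1}$ satisfy
\[
1-\tau_j=\frac{p_j}{p_{j+1}\cos\varphi},\qquad1+\tau_j=\frac{p_{j+2}}{p_{j+1}\cos\varphi}.
\]
For $0\le j\le N$ define positive numbers $b_j$ and $h_j$ by
\[
b_j=\prod_{i<j}(1-\tau_i)=\frac{p_0}{p_j\cos^j\varphi},\qquad
h_j^2=\prod_{i<j}(1-\tau_i^2)=\frac{p_0\,p_{j+1}}{p_1\,p_j\cos^{2j}\varphi}.
\]
Fix a point $o$. Let $e_0,\dots,e_N$ be orthonormal tangent vectors at $o$, to be chosen below, and set
\[
v_j=\sum_{i<j}\tau_ih_ie_i+h_je_j,\qquad g=\sum_{j=0}^N\frac{b_j}{h_j}e_j.
\]
Telescoping shows $|v_j|=1$ and $\langle g,v_j\rangle=1$ for every $j$, so $|g|\ge1$. Moreover
\[
|g|^2=\sum_{j=0}^N\frac{p_0p_1}{p_jp_{j+1}}=\frac{p_0p_1}{\sin\varphi}\sum_{j=0}^N(\cot\theta_j-\cot\theta_{j+1})=\frac{p_1\cos\theta_0}{\sin\varphi}.
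\]
Define $m\in(0,\rho]$ by $\tn m=(\tn\rho)/|g|$, and let
\[
A=\{o,a_0,\dots,a_N\},\qquad a_j=\exp_o(2mv_j).
\]
The angle between $g$ and $v_j$ has cosine $\tn m/\tn\rho$. By the law of cosines, the point $\exp_o(\rho g/|g|)$ is at distance $\rho$ from each $a_j$, as well as from $o$. So $A$ has radius at most $\rho$.

From \eqref{id1} we obtain
\[
\tn^2m=\frac{p_0\cos\theta_{-1}}{p_1\cos\theta_0}\,\sn^2\rho,\qquad
1+\kappa\tn^2m=1+\frac{p_{-1}}{p_1}=\frac{2p_0\cos\varphi}{p_1}.
\]
Since $\sn2m=2\tn m/(1+\kappa\tn^2m)$ and $h_N^2=p_0/(p_1\cos^{2N+1}\varphi)$, it follows that
\[
h_N^2\sn^22m=\frac{\cos\theta_{-1}}{\cos\theta_0\cos^{2N+3}\varphi}\,\sn^2\rho=\sn^2\rho_N.
\]
By the law of sines, the distance $\Delta$ from $a_N$ to the totally geodesic hypersurface $\exp_o(e_N^\perp)$ satisfies $\sn\Delta=\langle v_N,e_N\rangle\sn2m$. Hence $\Delta=\rho_N$.

Now give the method the point $o$. Write its queries as $\exp_o(u_j)$ for $j=0,\dots,N-1$, and its output as $\exp_o(u_N)$. Once $u_j$ is known, choose $e_j$ orthogonal to $u_0,\dots,u_j$ and to $e_0,\dots,e_{j-1}$, which is possible in dimension $2N+2$. This determines $a_j$. If $j<N$, reply with a point furthest from the query among $o,a_0,\dots,a_j$. The reply is valid for the final set $A$: for $i>j$ we have $\langle u_j,v_i\rangle=\langle u_j,v_j\rangle$, so $a_i$ and $a_j$ are equally far from the query. The output lies in $\exp_o(e_N^\perp)$, and so is at distance at least $\rho_N$ from $a_N$.
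\end{proof}

Together, Theorems \ref{thm:exact}, \ref{thm:pos}(ii) and \ref{thm:lower} show that, under \eqref{range}, $\rho_N$ is exactly the minimax value for sets of radius at most $\rho$ in complete CAT($\kappa$) spaces. To recover \eqref{rate}, fix $\kappa$ and $\rho$. Then $\theta_0=O(1/N)$, since \eqref{id1} gives $\theta_0\le\varphi$ when $\kappa\le0$, and $\sin\theta_0\le\pi/((2N+4)\cs^2\rho)$ when $\kappa>0$. Hence $\varphi=\frac\pi{2N}+O(N^{-2})$, and the quotient of sines in \eqref{rhoN} is $\cos\varphi+\sin\varphi\tan\theta_0=1+O(N^{-2})$. We conclude that
\[
\rho_N=\rho+\frac{\pi^2\tn\rho}{8N}+O(N^{-2}).
\]
The methods of Theorems \ref{thm:free} and \ref{thm:pos}(i), which know nothing about the radius, are therefore optimal to first order.

Our step lengths use both $N$ and a valid curvature bound $\kappa$, whereas those of \cite[Theorem 1]{GL} use neither, and those of \cite[Theorem 2]{GL} use only $N$. Restarting with doubled values of $N$ removes the dependence on $N$ at the cost of a constant factor. We do not know whether one rule can attain \eqref{rate} for all $\kappa$ at once, nor do we know the exact finite-$N$ optimum when $\kappa<0$ and no bound on the radius is given.

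Two numerical cases, each with tolerance $\epsilon=0.01$, show the size of the gain. For a set of radius $1$ in a CAT(1) space of diameter less than $\pi/2$, the estimate $32r^2/\epsilon^2$ of \cite{GL} calls for $320{,}000$ steps, while Theorem \ref{thm:pos}(i) needs $195$. For a set of radius $50$ in a CAT($-1$) space, the estimate $8r/\epsilon$ of \cite{GL} calls for $40{,}000$ steps. Theorem \ref{thm:free} needs $140$, and the same number suffices for any radius. If the radius $50$ is known, then $\rho_{122}\approx50.01003$ and $\rho_{123}\approx50.00995$, so in the worst case $123$ searches are both necessary and sufficient to find an enclosing ball of radius $50.01$.

\end{document}
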